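# Exact Asymptotic Index Size for Threshold Inner Product Search over Sparse Vectors, and the Price of Data Independence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Indexes for maximum inner product search (MIPS) over sparse vectors shortlist $T$ of the $n$ points and then verify them. SOSIA does so with $\Theta(\gamma^{-1}\log(n/T))$ minHash values per point. It assumes entries in $[0,1]$ and an answer whose inner product with the query is at least $\gamma$ times the sum of their L1 norms. We determine how small such an index can be for the threshold version of the problem. For fixed $\gamma$, approximation ratio $c$, success probability $p$, and $T=\lceil n^\tau\rceil$ with $0\le\tau<1$, the optimum is $(pK_{\rm all}+o(1))\,n\log_2(n/T)$ bits. If each point must be encoded without seeing the others, as in SOSIA, a second constant $K_{\rm sep}$ replaces $K_{\rm all}$. We give formulas for both. Their ratio tends to 1 as $\gamma\to0$, although their difference is unbounded. It tends to 4 as $c\to1$ and then $\gamma\to1/2$. In our model, running time and public randomness are free, and the shortlist is fixed before verification.**

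***Index Terms*—Maximum Inner Product Search, Sparse Vectors, Space Lower Bounds**

## I. Introduction

Sparse embedding models represent documents by nonnegative vectors, and retrieval becomes the search for a vector having a large inner product with the query. Exact scoring is expensive, so a compact index first selects a few candidates. Its quality depends on two resources: the bits it stores and the candidates it leaves to be verified.

The SOSIA framework of Zhao et al. [1] relates these resources. It turns vectors into sets by the SOS transformation and counts minHash collisions. Under the promise $q^\top x^*\ge\gamma(|q|+|x^*|)$, it uses $\Theta(\gamma^{-1}\log(n/T))$ hash tables to reduce $n$ points to $T$. Its encoding is data-independent, which makes updates easy. This raises two questions. How small can the index be, and what does data independence cost?

We answer both for the threshold problem, the subroutine from which SOSIA derives its number of tables. Our contributions are as follows.

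- We find the optimal size of an unrestricted index, including the leading constant $K_{\rm all}$ (Theorem 1). Worst-case datasets turn out to be no harder than datasets with independent coordinates. The construction encodes each point as a sequence of bets against a small dictionary of queries.
- We find the corresponding constant $K_{\rm sep}$ for data-independent encodings (Theorem 1). The lower bound uses a coupling that changes the law of the query one coordinate at a time.
- We evaluate the constants (Theorem 2). Put $L=\ln(1/\gamma)$ and $\varphi=\ln(1/c)-1+c$. For fixed $c$ and $\gamma\to0$, both are $(1+o(1))L/(\gamma\varphi)$, but they differ by at least $(\ln L-O(1))/(\gamma\varphi)$. For near-duplicates, their ratio approaches 4.

Both lower bounds also apply when no threshold is given. For that problem, a simple sketch matches them to first order as $\gamma\to0$, provided that the non-zero norms lie in a polynomial range.

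Section II discusses earlier work, and Section III defines the model and the constants. Section IV describes the indexes. Section V gives the proofs, Section VI studies the constants, and Section VII concludes.

## II. Related Work

### A. Compact Indexes and Hashing

Indyk and Wagner [2] solve Euclidean $(1+\epsilon)$-nearest neighbor search with $O(\epsilon^{-2}n\log n\log(1/\epsilon))$ bits. They prove an $\Omega(\epsilon^{-2}n\log n)$ bound at inverse-polynomial failure probability. Summaries for a single pair of sets are studied in [3], [4], and Poisson sampling for products of weights in [5]. These works do not give the leading constant for an index.

Data-dependent hashing reduces worst-case Euclidean instances to random ones [6], [7], and minimax arguments have been used to construct such hashing [8]. Supermajority filters [9] select samples that are unusually rich in elements of a set, as our first index does. These results concern time–space exponents. A search procedure that can read the stored vectors may save space by function inversion [10]. That model lies outside ours.

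### B. Identification and Distributed Testing

Our lower bound for unrestricted indexes is the standard converse for identification systems [11], combined with strong data processing [12], [13]. The link between data processing constants and betting comes from Erkip and Cover [14], and coding by rejection sampling is also known [15]. The new part is the matching construction for worst-case data.

Data-independent encoding is a case of distributed hypothesis testing [16]. Our construction for it adapts the quantize-and-bin scheme of Han and of Shimokawa, Han and Amari [17], [18]. Here the new part is the converse. The closest converses we know [19], [20] reduce the problem to a test against conditional independence, which ours does not.

## III. Preliminaries

All vectors lie in $[0,1]^d$, and $|x|$ is the L1 norm. Divergences are in nats. Table I lists the main notation.

**TABLE I: Key notation.**

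| Notation | Description |
|---|---|
| $\ell(s,t)$ | $s\ln(s/t)-s+t$ |
| $\psi(u)$, $\varphi$ | $\ell(u,1)$ and $\ell(1,c)$ |
| $\mathrm{kl}(r\Vert w)$ | Divergence between Bernoulli laws |
| $\mathsf I(\cdot\,;\cdot)$ | Mutual information |

### A. Problem Definition

Fix $\gamma\in(0,1/2)$, $c,p\in(0,1)$ and $\tau\in[0,1)$. Let $T=\lceil n^\tau\rceil$.

**Definition 1** (Threshold search). *Given a dataset $\mathcal D=\{x_1,\dots,x_n\}$ and $I>0$, a query $q$ is* promised *if some $x^*\in\mathcal D$ has $q^\top x^*\ge I\ge\gamma(|q|+|x^*|)$. A point $x$ is* good *if $q^\top x>cI$.*

In the related $c$-AMIPS problem, no threshold is given. The maximizer $x^*$ satisfies $q^\top x^*\ge\gamma(|q|+|x^*|)$, and we seek $x$ with $q^\top x\ge c\,q^\top x^*$.

**Definition 2** (Index). *An index maps $\mathcal D$ to $S$ bits. From these bits and $q$, a search procedure lists at most $T$ identifiers. Both know $I$ and share a public random string. For every $d,I,\mathcal D$ and promised $q$, the list must contain a good point with probability at least $p$.*

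*The index is* separate *if it consists of codes $M_1,\dots,M_n$, where $M_i$ depends on no data point other than $x_i$. The code lengths may depend on the public string but not on the data.*

SOSIA is separate, since its tables are determined by the hash values and norm of each point. Its verified scores decide only when it stops, so its shortlist is fixed in advance.

We use a continuous form of SOS. A *sample of rate $\lambda$* is a Poisson process of intensity $\lambda$ on $[d]\times[0,1]^2$. An atom $(j,s,t)$ belongs to a data point $x$ if $s<x[j]$, and to a query $q$ if $t<q[j]$. The expected numbers of atoms of $x$, of $q$ and of both are $\lambda|x|$, $\lambda|q|$ and $\lambda q^\top x$.

### B. The Two Constants

A *table* is a law of two bits $(X,Y)$. Write $w=\Pr[X=1]$, $v=\Pr[Y=1]$ and $z=\Pr[X=Y=1]$. Let $y(r)$ be the probability of $Y=1$ when a Bernoulli$(r)$ bit is sent through the channel $X\to Y$. The table is *$\kappa$-weak* if $w\in\{0,1\}$ or
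$$\mathrm{kl}(y(r)\Vert v)\le\kappa\,\mathrm{kl}(r\Vert w)\quad\text{for all }r\in[0,1].$$

**Definition 3.** *A* hard mixture *is a finite family of tables with weights $m_j>0$ such that*
$$\sum_j m_jz_j>1,\qquad \sum_j m_jw_jv_j<c,\qquad \sum_j m_j(w_j+v_j)<1/\gamma. \tag{1}$$
*We let $1/K_{\rm all}$ be the infimum of those $\kappa$ for which some hard mixture consists of $\kappa$-weak tables.*

Every table is 1-weak, and $X=Y$ with small $w$ gives a hard mixture. Hence $K_{\rm all}\ge1$. Section VI shows that it is finite.

For $a,b\ge1$ and $u>0$, put
$$G(u)=a\psi(u)-b\psi\Big(\frac{u+b-1}{b}\Big),\qquad F(u)=\max_s\{s(u+b-1)-f_s(c)\}, \tag{2}$$
where $f_s(t)=ua\ln\big(1+\tfrac ta(e^s-1)\big)+(b-t)(e^s-1)$. We have $F(u)>0$ for $u\ne1$. By convex duality,
$$F(u)=\min_z\{\ell(z,uc)+\ell(ua-z,u(a-c))+\ell(u+b-1-z,b-c)\}. \tag{3}$$

**Definition 4.** *Let $\Lambda(a,b,c)=\inf_{u\ne1}G(u)/F(u)$, and*
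$$K_{\rm sep}=1+\sup\{\Lambda(a,b,c):a,b\ge1,\ a+b=1/\gamma\}.$$

## IV. The Indexes

Throughout, $\varepsilon>0$ is a small constant and $n$ is large. The lemmas are proved in Section V-A.

### A. A Separate Index

A point with $|x|\notin[I,I/\gamma-I]$ cannot be $x^*$. It receives a null code, which is never accepted.

For any other point, round $|x|/I$ up to a multiple $a$ of $1/\ln n$, and set $b=1/\gamma-a+1/\ln n$. Choose $u\ne1$, depending on $a$, with $1+G(u)/F(u)\le K_{\rm sep}+\varepsilon$. By continuity and compactness, finitely many values of $u$ suffice. Set $m=(1+\varepsilon)\ln(n/T)/F(u)$.

**Indexing.** Pad $x$ with fresh coordinates to norm $aI$. Let $\pi$ be the probability that a sample of rate $m/I$ has exactly $\lfloor uam\rfloor$ atoms of $x$. Among $\lceil(\ln n)/\pi\rceil$ public samples, select the first with this count, and use the null code if there is none. Store $a$ and a public random hash of the selected position, of length $\lceil m(G(u)+F(u))/\ln2\rceil$ bits.

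**Search.** Skip the point if $|q|>bI$. Otherwise pad $q$ to norm $bI$, using different fresh coordinates. A sample with $N_q$ atoms of $q$ *passes* if
$$\operatorname{sign}(u-1)\,\big(N_q-(u+b-1)m\big)\ge-m^{2/3}.$$
Accept the point if some passing sample has the stored hash. List the accepted points, truncated to $T$.

**Lemma 1.** *This index succeeds with probability $1-o(1)$ and uses $(K_{\rm sep}+O(\varepsilon))\,n\log_2(n/T)$ bits.*

### B. A Data-Dependent Index

Fix $0<\kappa<1/K_{\rm all}$. Since no hard mixture of $\kappa$-weak tables exists, these tables obey a common linear inequality.

**Lemma 2.** *There are $B,C\ge0$ with $Bc+C/\gamma<1$ such that every $\kappa$-weak table satisfies $z\le Bwv+C(w+v)$.*

We turn this inequality into a betting strategy. A *move* is a tuple $(g,h_0,h_1,\lambda)$ with $g,h_0,h_1>0$ and $\lambda\in\mathbb R$. For $v\in[0,1]$ and bits $x,y$, its *payoff* is
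$$h_x\ln\beta_{\lambda,v}(y)-\kappa\,\ell(h_x,g),\qquad\text{where }\ \beta_{\lambda,v}(y)=\frac{e^{\lambda y}}{1-v+ve^\lambda}.$$

**Lemma 3.** *For every $\varepsilon'>0$, one can split $[0,1]$ into finitely many intervals and give each a finite list of moves, so that the total payoff of the list is at least $xy-Bxv-C(x+v)-\varepsilon'$ for all $v$ in the interval and all bits $x,y$.*

**Step 1: Reduction.** Discard points with $|x|>I/\gamma$. Take $d'=\Theta(\log n)$ public samples of rate $\eta/I$, where $\eta=\varepsilon\gamma^2$, and put $J=\eta d'$. Bit $j$ of $\tilde x$ records whether sample $j$ has an atom of $x$. Define $\tilde q$ likewise.

These bits have means at most $\eta|x|/I$ and $\eta|q|/I$. Their product has mean within $\eta^2/\gamma^2=\varepsilon\eta$ of $\eta q^\top x/I$. By Hoeffding's inequality, with probability $1-o(1)$ all points satisfy
$$\Big|\tilde q^\top\tilde x-\frac{Jq^\top x}{I}\Big|\le2\varepsilon J,\qquad |\tilde q|+|\tilde x|\le\Big(\frac{|q|+|x|}{I}+2\varepsilon\Big)J. \tag{4}$$
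Call a pair

- *admissible* if $|\tilde q|+|\tilde x|\le(1/\gamma+2\varepsilon)J$;
- *close* if $\tilde q^\top\tilde x>(c+2\varepsilon)J$;
- a *match* if it is admissible and $\tilde q^\top\tilde x\ge(1-2\varepsilon)J$.

Under (4), close points are good and $x^*$ is a match. We now drop the tildes.

**Step 2: Dictionary.** Assume that $\tau>0$ and that the query has a known law $\nu$ on $\{0,1\}^{d'}$. The proof removes both assumptions. Put $R=n^{1-\tau}\ln^2n$.

While some point is close to uncovered queries of total mass at least $1/(R\ln n)$, store it as a *hub* and declare those queries covered. Let $\nu'$ be $\nu$ with the covered queries replaced by the zero vector. Store a dictionary of $N=\lceil R\ln^4n\rceil$ independent draws from $\nu'$. The hubs and the dictionary occupy $o(n)$ bits.

**Step 3: Betting.** Each point $x$ gets a transcript of $k=\Theta(\log n)$ rounds. Every $q\in\{0,1\}^{d'}$ has a wealth $W(q)$, initially 1. A dictionary entry is *active* if it is admissible for $x$ and its wealth has never reached $R$. The current state is the vector
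$$\mathbf v=\frac1N\sum_{q\text{ active}}W(q)\,q,$$
which we will show stays in $[0,1]^{d'}$.

A round either does nothing or selects a coordinate $j$ and a move from the list for $\mathbf v[j]$. A selection multiplies every $W(q)$ by $\beta_{\lambda,\mathbf v[j]}(q[j])$. It has probability $\delta g/d'$ under the reference law $Q$, and $\delta h_{x[j]}/d'$ under the law $P_x$. Here $\delta>0$ is a small constant.

Let $Z_t$ be the log-likelihood ratio of $P_x$ to $Q$ after $t$ rounds. Once $Z_t\ge Z^*:=(\ln R+\ln^{2/3}n)/\kappa$, we let $P_x$ continue as $Q$. Thus $P_x\le e^{Z^*+O(1)}Q$. Rejection sampling among $e^{Z^*+O(1)}\ln n$ public draws from $Q$ therefore yields a transcript with law $P_x$, except with probability $1/n$.

Store the position of this transcript and $|x|$. Since $Q$ depends on $x$ only through $|x|$, the search procedure can rebuild the transcript.

**Search.** Return a close hub if there is one. Otherwise list, truncated to $T$, the admissible points whose transcripts raise $W(q)$ to $R$.

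**Lemma 4.** *For every $\tau\in[0,1)$, this construction yields an index with $(1/\kappa+O(\varepsilon))\,n\log_2(n/T)$ bits that succeeds on each promised query with probability $1-o(1)$.*

### C. Search Without a Threshold

Round $|x|$ up to a power $s_x$ of $1+\varepsilon$ and store it. In each of $m$ repetitions, let public atoms arrive over time at unit rate, and cut time into cells of length $\varepsilon\gamma/s_x$. Store the cell of the first atom of $x$, or a null symbol if it arrives after time $\ln(1/\varepsilon)/|x|$.

A repetition is a *hit* if the stored cell contains an atom of $q$. Let $\hat\pi_x$ be the fraction of hits. Among points with $\hat\pi_x\ge(1-3\varepsilon)\gamma$, list the $T$ with the largest $s_x\hat\pi_x$.

**Lemma 5.** *Suppose all non-zero norms lie between $n^{-O(1)}$ and $n^{O(1)}$. With $m=(1+O(\varepsilon))\ln(n/T)/(\gamma\varphi)$, this separate index solves $c$-AMIPS with probability $1-o(1)$. It uses $m(\log_2(1/\gamma)+O_\varepsilon(1))+O(\log\log n)$ bits per point.*

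**Example 1.** Let $c=1/2$ and let $\gamma$ be small. Equation (4) of [1] prescribes about $140\gamma^{-1}\ln(2n/T)$ hash values per point. Lemma 5 needs about $5.2\gamma^{-1}\ln(n/T)$ values of about $\log_2(1/\gamma)$ bits each. By Theorems 1 and 2, no index with success probability $1-o(1)$ improves this total to first order.

## V. Theoretical Analysis

### A. Proofs of the Lemmas

*Proof of Lemma 1.* Put $t=q^\top x/I$. In the selected sample, $N_q$ is the sum of independent $\mathrm{Bin}(\lfloor uam\rfloor,t/a)$ and $\mathrm{Poi}((b-t)m)$ variables. Its mean is $(b+(u-1)t)m+O(1)$. If $t\ge1$, the sample passes with probability $1-o(1)$ by Chebyshev's inequality.

Now let $t\le c$. Let $s$ attain the maximum in (2), and put $\theta=1+\frac ca(e^s-1)$. Stationarity gives
$$uce^s/\theta+(b-c)e^s=u+b-1.$$
Suppose $u>1$, so that $s>0$ and $1<\theta<e^s$. If $e^s>u$, the left side would exceed $ub\ge u+b-1$. Hence $\theta<e^s\le u$. For $u<1$, all these inequalities reverse.

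In both cases $f_s'(c)=(e^s-1)(u/\theta-1)\ge0$. Since $f_s$ is concave, $f_s(t)\le f_s(c)$. By the Chernoff bound, the selected sample passes with probability at most $e^{-mF(u)+o(m)}$.

There are $e^{ma\psi(u)+o(m)}$ public samples. Each passes with unconditional probability at most $e^{-mb\psi((u+b-1)/b)+o(m)}$, so the expected number passing is at most $e^{mG(u)+o(m)}$. An unselected passing sample therefore has the stored hash with probability at most $e^{-mF(u)+o(m)}$.

A point that is not good is thus accepted with probability $o(T/n)$. With probability $1-o(1)$, $x^*$ is accepted and fewer than $T$ such points are. The list then contains a good point. The size follows from the choice of $m$ and $u$. ∎

*Proof of Lemma 2.* Choose $\kappa<\kappa_1<1/K_{\rm all}$. The convex cone generated by the vectors $(z,wv,w+v)$ of $\kappa_1$-weak tables misses the open region defined by (1). Separation gives $B,C\ge0$ with $Bc+C/\gamma\le1$ such that
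$$\Phi:=z-Bwv-C(w+v)\le0$$
on these tables. It remains to make $Bc+C/\gamma\le1$ strict.

The table $X=Y=1$ gives $B+2C\ge1$. Since $2C\le2\gamma<1$, we have $B>0$ and $w_0:=(1-2C)/B\in(0,1]$. The channel that copies $X$ with probability $\kappa_1$ and otherwise outputs 0 is $\kappa_1$-weak. Taking $w$ small in that table gives $C>0$.

In a $\kappa$-weak table, replace $Y$ by $X$ with probability $\kappa_1-\kappa$. The result is $\kappa_1$-weak by convexity of divergence. As $\Phi$ is affine in the channel, there is a constant $\zeta>0$ such that
$$\Phi\le-\zeta w(w_0-w)\quad\text{on $\kappa$-weak tables.} \tag{5}$$

Suppose $w_0=1$. Then $\Phi=(z-wv)-C(w+v-2wv)$. Since $z-wv\le w(1-w)$, (5) gives $(1+\zeta)(z-wv)\le C(w+v-2wv)$. The coefficients $C'=C/(1+\zeta)$ and $B'=1-2C'$ are therefore valid, and they strictly reduce $Bc+C/\gamma$.

Suppose $w_0<1$. For $w\ge w_0$, the bound $v\ge z$ gives $\Phi\le C(z-w)\le0$. Equality requires $X=Y$ and $w=w_0$, and that table is not $\kappa$-weak. With (5), this shows $\Phi<0$ on the compact set of $\kappa$-weak tables with $w\ge w_0/2$. Using (5) for smaller $w$, we get $\Phi\le-\zeta'w\le-\zeta'wv$ throughout, for some $\zeta'>0$. So $B$ can be lowered. ∎

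*Proof of Lemma 3.* Fix $v$. The total payoffs of finite lists form a convex cone in $\mathbb R^4$. Suppose none strictly exceeds the target at all four pairs $(x,y)$. Separation then gives a table under which every move has expected payoff at most 0, while $\mathrm E[XY-BXv-C(X+v)]\ge\varepsilon'$.

Moves with $g=h_0=h_1=1$ give $\lambda\,\mathrm EY\le\ln(1-v+ve^\lambda)$ for all $\lambda$, so $\mathrm EY=v$. If $0<w<1$, take $g=1$, $h_1=r/w$ and $h_0=(1-r)/(1-w)$. Optimizing $\lambda$ gives $\mathrm{kl}(y(r)\Vert v)\le\kappa\,\mathrm{kl}(r\Vert w)$. The table is thus $\kappa$-weak, contradicting Lemma 2.

A list that works strictly at $v$ also works near $v$. Compactness of $[0,1]$ finishes the proof. ∎

*Proof of Lemma 4.* **Few points are listed.** Let $\mu=N^{-1}\sum_{q\text{ active}}W(q)$. A selection changes the normalized wealth of these entries to
$$\frac{\mu-\mathbf v[j]+\mathbf v[j]e^\lambda}{1-\mathbf v[j]+\mathbf v[j]e^\lambda}.$$
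By induction this is at most 1. Hence $\mathbf v\in[0,1]^{d'}$, and at most $N/R$ active entries reach $R$ in a round. Every transcript therefore accepts at most a $k/R$ fraction of the dictionary.

The set of queries accepted by a transcript has the form
$$\Big\{q:\ |q|\le\theta_0,\ \text{ and }\ \textstyle\sum_{i\le t}\lambda_iq[j_i]\ge\theta_t\text{ for some }1\le t\le k\Big\}.$$
There are $O(d')^k$ choices of the pairs $(j_i,\lambda_i)$. For each choice, every $\theta_t$ with $t\ge1$ has at most $2^k+1$ inequivalent values. So there are $e^{O(\ln^2n)}$ such sets. By the Chernoff and union bounds, with probability $1-o(1)$:

1. every such set containing at most a $k/R$ fraction of the dictionary has $\nu'$-mass at most $2k/R$;
2. every point is close to at most a $2/(R\ln n)$ fraction of the dictionary.

By the first property, a query from $\nu'$ accepts at most $2nk/R=O(T/\ln n)$ points in expectation. The list is thus truncated with probability $o(1)$.

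**A match is accepted.** Active entries are admissible and have wealth below $R$, and $\mu\le1$. With the second property, this gives, in every round,
$$|x|+|\mathbf v|\le(1/\gamma+2\varepsilon)J,\qquad x^\top\mathbf v\le(c+2\varepsilon+o(1))J.$$
Let $q$ match $x$. The expected increment of $Z_t$ is the sum of $\ell(P_x(\omega),Q(\omega))$ over the outcomes $\omega$ of a round, and the idle outcome contributes $O(\delta^2)$. By Lemma 3, until $Z_t$ reaches $Z^*$, the expected increment of $\ln W(q)-\kappa Z_t$ is at least
$$\frac{\delta}{d'}\big[q^\top x-Bx^\top\mathbf v-C(|x|+|\mathbf v|)-\varepsilon'd'\big]-O(\delta^2).$$
Since $Bc+C/\gamma<1$, we can choose $\varepsilon$, then $\varepsilon'$, then $\delta$, to make this at least a constant $\sigma>0$. Set $k=\lceil3\ln n/\sigma\rceil$.

The increments are bounded. By the maximal form of Azuma's inequality, with probability $1-o(1)$,
$$\ln W(q)\ge\kappa Z_t+\sigma t-\ln^{2/3}n$$
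up to and including the round in which $Z_t$ reaches $Z^*$. If there is such a round, then $W(q)\ge R$ in it. Otherwise, use $\mathrm E\,e^{-Z_k}=1$, which gives $Z_k\ge-\ln n$ except with probability $1/n$. Then $W(q)\ge R$ in round $k$.

Each point costs $Z^*/\ln2+O(\log\log n)$ bits, which gives the stated size.

**Removing the assumptions.** Fix the reduced dataset. For every $\nu$, we have a builder with average failure probability $o(1)$, uniformly in $\nu$. The search procedure does not depend on $\nu$, and the query space is finite. By the minimax theorem, a mixture of builders fails with probability $o(1)$ on every query.

For $\tau=0$, first build the index for a small $\tau'>0$. Also store an independent copy of Step 1 with $O(\tau'\log n)$ bits per point, for which (4) fails on a given pair with probability at most $n^{-2\tau'}$. With probability $1-o(1)$, it is accurate on all the listed points. A listed match has true inner product at least $(1-4\varepsilon)I$, so it is close in the second copy. Unless a hub was returned, output any listed point that is close in that copy. Taking $\tau'$ small gives the stated size. ∎

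*Proof of Lemma 5.* The first atom of $x$ belongs to $q$ with probability $q^\top x/|x|$, independently of its arrival time. Its cell contains at most $\varepsilon\gamma|q|/s_x$ other atoms of $q$ in expectation. The hit probability $\pi_x$ therefore satisfies
$$(1-\varepsilon)\frac{q^\top x}{|x|}\le\pi_x\le\frac{q^\top x}{|x|}+\frac{\varepsilon\gamma|q|}{s_x}.$$
Put $I=q^\top x^*$. With probability $1-o(1)$, $x^*$ is eligible and scores at least $(1-2\varepsilon)I$.

Let $q^\top x<cI$ and $y=\max(I/s_x,\gamma)$. Then $\pi_x\le(c+2\varepsilon)y$, whereas $x$ needs $\hat\pi_x\ge(1-3\varepsilon)y$ to compete with $x^*$. By the Chernoff bound, this has probability at most $\exp(-m\gamma\,\ell(1-3\varepsilon,c+2\varepsilon))=o(T/n)$. Markov's inequality gives the success probability. Each stored symbol has $O_\varepsilon(1/\gamma)$ possible values, which gives the size. ∎

### B. Optimality

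The next lemma bounds the evidence that a data-independent code can supply.

**Lemma 6.** *Fix $a,b>1$ and $c'\in(0,1)$. For small $\xi>0$, let the* near *table have $(w,v,z)=(a\xi,b\xi,\xi)$. Obtain the* far *table by redrawing $Y$ from its marginal with probability $1-c'$. Let $(X,Y)$ consist of $d$ independent copies of one of these tables, and let $M$ be a function of $X$. The divergence $E$ of the near law of $(M,Y)$ from its far law satisfies*
$$(1+\Lambda(a,b,c'))\,E\le\mathsf I(M;X)+O(d\xi^2).$$

*Proof.* Write $\Lambda=\Lambda(a,b,c')$, and take informations under the near law. It suffices to prove
$$E\le\mathsf I(M;Y)\qquad\text{and}\qquad\Lambda E\le\mathsf I(M;X)-\mathsf I(M;Y)+O(d\xi^2). \tag{6}$$

For the first inequality, condition on $M$. Let $g$ be the near density of $Y$ relative to its unconditional law. Let $A$ be the self-adjoint Markov operator that redraws each coordinate with probability $1-\sqrt{c'}$. The far density is $A^2g$. By Jensen's inequality,
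$$\mathrm E[g\ln A^2g]\ge\mathrm E[g\,A\ln Ag]=\mathrm E[Ag\ln Ag]\ge0.$$
So the conditional divergence is at most $\mathrm E[g\ln g]$, whose average over $M$ is $\mathsf I(M;Y)$.

For the second inequality, let $r_j=\Pr[X_j=1\mid M,Y_{<j},X_{>j}]$ under the near law. Apply the chain rule to the hybrids $(M,Y_{\le j},X_{>j})$ and telescope. This gives
$$\mathsf I(M;X)-\mathsf I(M;Y)=\sum_j\mathrm E\,\Gamma(r_j),\qquad\Gamma(r)=\mathrm{kl}(r\Vert w)-\mathrm{kl}(y(r)\Vert v).$$

We now generate $Y$ from $X$ in another way. For $j=1,\dots,d$, compute the function $r_j$ of $(M,Y_{<j},X_{>j})$. Then send $X_j$ through a channel, chosen according to $r_j$, that maps Bernoulli$(r_j)$ to Bernoulli$(y(r_j))$. By induction, each hybrid has its near law. In particular, so does $(M,Y)$.

Let $\mathrm{cost}(r)$ be the divergence of the chosen channel from the far channel, averaged over a Bernoulli$(r)$ input. Data processing and the chain rule give $E\le\sum_j\mathrm E\,\mathrm{cost}(r_j)$. It remains to choose channels with
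$$\Lambda\,\mathrm{cost}(r)\le\Gamma(r)+O(\xi^2). \tag{7}$$
Write $r=ua\xi$, and let $u_0$ be a large constant.

If $u\ge u_0$, use the near channel itself, whose cost is $O(r)$. This channel copies its input with probability at most $1/a$ and otherwise outputs an independent bit. By convexity,
$$\Gamma(r)\ge(1-1/a)\,\mathrm{kl}(r\Vert w)\ge(1-1/a)\,r(\ln u-1).$$
This proves (7) when $u_0$ is large enough.

If $u<u_0$, tilt the far channel by $e^{sY}$, choosing $s$ to obtain the output probability $y(r)=(u+b-1)\xi+O(\xi^2)$. The far channel outputs 1 with probability $c'/a+O(\xi)$ on input 1, and $(b-c')\xi+O(\xi^2)$ on input 0. Since $r=O(\xi)$ and $y(r)=\Theta(\xi)$, we have $|s|=O(1)$. Expanding, with $F$ taken at $c'$,
$$\mathrm{cost}(r)=\xi\,[s(u+b-1)-f_s(c')]+O(\xi^2)\le\xi F(u)+O(\xi^2).$$
Also $\Gamma(r)=\xi G(u)+O(\xi^2)$. As $\Lambda F\le G$, (7) follows. ∎

**Lemma 7.** *$\Lambda$ is lower semicontinuous on $\{a,b\ge1,\ 0<c<1\}$, and $1+\Lambda\le(ab-c)^2/(ab(1-c)^2)$.*

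*Proof.* Let the parameters converge to $(a,b,c)$, and let $u$ converge in $[0,\infty]$. We must show that $\liminf G/F\ge\Lambda(a,b,c)$. At finite limits other than 1, this follows from the continuity of $G$ and of (3).

At $u=1$, both functions are smooth and vanish to second order, with $G''=a-1/b$ and $F''=(1-c)^2/(b-c^2/a)$. Their ratio thus extends continuously, and its value there gives the stated upper bound.

As $u\to\infty$, we have $G=(a-1)\psi(u)+u\ln b+O(\ln u)$. Taking $z=u$ in (3) gives $F\le ua\,\mathrm{kl}(1/a\Vert c/a)+O(1)$. If the limiting $a$ exceeds 1, the ratio diverges. If it equals 1, the lower limit is at least $\ln b/\ln(1/c)$. This is at least $\Lambda(1,b,c)$, because for $a=1$, taking $s$ large in (2) shows $F(u)/u\to\ln(1/c)$. ∎

**Theorem 1.** *For fixed $\gamma,c,p,\tau$, the least size of an index for threshold search is*
$$(pK_{\rm all}+o(1))\,n\log_2(n/T).$$
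*The least size of a separate index is*
$$(pK_{\rm sep}+o(1))\,n\log_2(n/T).$$
*Both lower bounds also hold for $c$-AMIPS.*

*Proof.* For the upper bounds, apply Lemmas 1 and 4 to a public random subset of $\lceil(p+\varepsilon)n\rceil$ points. Then let $\varepsilon\to0$ and $\kappa\to1/K_{\rm all}$.

For the lower bounds, we use binary instances with a uniformly random planted position $i^*$. In each instance, with probability $1-o(1)$, the point $x_{i^*}$ satisfies the promise and all other inner products are below $cI$. For either search problem, the list then contains $i^*$ with probability at least $p-o(1)$.

We compare the joint law of $i^*$, the index and the query with a null law under which $i^*$ is independent of the other two. Under the null law, the list contains $i^*$ with probability at most $T/n$. By data processing, the divergence $\Delta$ between the two laws satisfies
$$\Delta\ge(p-o(1))\ln(n/T). \tag{8}$$
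We condition on all coins of the algorithm and average at the end.

*Unrestricted indexes.* Take a hard mixture of $\kappa$-weak tables. Let $I=C_0\ln n$, and create $\lfloor m_jI\rfloor$ coordinates of type $j$. Draw the points independently from the $X$-marginals, and obtain $q$ by sending $x_{i^*}$ through the channels. For large $C_0$, the required properties follow from (1) and Hoeffding's inequality.

Under the null law, draw $q$ independently with the same marginal. Let $M$ be the index, and let $Y^{(i)}$ be the channel output for $x_i$. Then $\Delta=\frac1n\sum_i\mathsf I(M;Y^{(i)})$. For $X=x_i$ and $Y=Y^{(i)}$, independence of the coordinates gives
$$\mathsf I(M;Y)\le\sum_j\mathsf I(M,X_{<j};Y_j)\le\kappa\sum_j\mathsf I(M,X_{<j};X_j)=\kappa\,\mathsf I(M;X).$$
The points are independent, so $\sum_i\mathsf I(M;x_i)\le S\ln2$. Hence $\Delta\le\kappa S\ln2/n$. Combine this with (8), and let $\kappa$ decrease to $1/K_{\rm all}$.

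*Separate indexes.* Take $a,b>1$ with $a+b<1/\gamma$, and take $c'<c$. Use the tables of Lemma 6 with $\xi=1/\ln n$ and $d=\lceil C_0\ln^2n\rceil$. Draw $q$ from the $Y$-marginal. Given $q$, draw the points independently, using the near law for $x_{i^*}$ and the far law for the rest. Put $I=(1-\varepsilon)d\xi$. For small $\varepsilon$ and large $C_0$, the Chernoff bound gives the required properties.

Under the null law, all points are far. The codes are independent given $q$ and $i^*$, and only the law of $M_{i^*}$ changes. Thus $\Delta$ is the average over $i$ of the divergence in Lemma 6, and
$$(1+\Lambda(a,b,c'))\,\Delta\le S\ln2/n+O(1).$$
By Lemma 7, the parameters can be chosen with $1+\Lambda(a,b,c')\ge K_{\rm sep}-\varepsilon$. Now (8) completes the proof. ∎

## VI. Study of the Constants

**Theorem 2.** *(i) Fix $c$, let $\gamma\to0$, and put $L=\ln(1/\gamma)$. Then*
$$K_{\rm sep}=\frac{L+O(1)}{\gamma\varphi},\qquad\frac{(1-o(1))L}{\gamma\varphi}\le K_{\rm all}\le\frac{L-\ln L+O(1)}{\gamma\varphi}.$$
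*(ii) If $\gamma c\ge1/4$, then*
$$K_{\rm all}=\Big(\frac{1-2\gamma c}{2\gamma(1-c)}\Big)^2\qquad\text{and}\qquad K_{\rm sep}\le(1+2\gamma)^2K_{\rm all}.$$
*(iii) For fixed $\gamma>1/4$, $\ \liminf_{c\to1}K_{\rm sep}/K_{\rm all}\ge8\gamma^2/(1-\gamma)$.*

The bounds on the ratio in (ii) and (iii) both tend to 4 as $\gamma\to1/2$.

### A. Nearly Orthogonal Vectors

*Proof of (i).* Put $s=\ln(1/c)$.

**Upper bound on $K_{\rm sep}$.** Take $u=bL$. Then $G\le au\ln u$, and (2) gives $F\ge u\varphi-b/c$. With $\theta=\gamma b$,
$$\gamma a\ln u=(1-\theta)(L+\ln(\theta L))\le L.$$
Hence $\Lambda\le(L+O(1))/(\gamma\varphi)$.

**Lower bound on $K_{\rm sep}$.** Take $b=1/(\gamma L)$ and $a=1/\gamma-b$, and write $y=u-1$. Convexity gives $G\ge(a-1)\psi(u)$.

In (3), choose $z=uc(b+y)/(b+cy)$. The first and third terms sum to $\ell(b+y,b+cy)$, and the middle term is $O(\gamma)$ times the first. Moreover,
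$$\ell(b+y,b+cy)=y^2\int_c^1\frac{1-t}{b+ty}\,dt\le\frac{\varphi y^2}{b+y}.$$
It therefore suffices to show $\psi(u)(b+y)/y^2\ge L-O(1)$. For $y<\sqrt b$, the left side is $\Omega(\sqrt b)$, because $\psi(u)\ge y^2/(2+2|y|)$. For $y\ge\sqrt b$, it is at least
$$(\ln y-1)(1+b/y)\ge\ln y-1+\frac{Lb}{3y}\ge\ln\frac{Lb}3=L-\ln3.$$

**Upper bound on $K_{\rm all}$.** Consider a $\kappa$-weak table with $w,v>0$. Weakness at $r=1$ implies, for every $t>0$,
$$tz/w\le v(e^t-1)+\kappa\ln(1/w).$$
Put $H=L-\ln L$ and $\theta=\max(0,\ln(\gamma/v))$. Then $\ln(1/w)\le\theta+H'$, where $H'=L-\ln H+Hv/w\ge H$.

Choose $t=s(1+\theta/H)$. Then $(\theta+H')/t\le H'/s$ and $v(e^t-e^s)=O(\gamma/L)$. It follows that
$$sz\le(1/c-1)wv+\kappa(L-\ln H)(w+v)+O(\gamma/L)\,w.$$
This also holds when $wv=0$. Summing over a hard mixture gives $\varphi\le\kappa(L-\ln H)/\gamma+O(1/L)$, which is the claimed bound.

**Lower bound on $K_{\rm all}$.** Fix a small $\varepsilon$, and put $c'=c-\varepsilon$ and $\alpha=(1+2\varepsilon)\gamma$. Consider the table with $w=c'\gamma/\varepsilon$, $v=c'\alpha$ and $z=\alpha w$. With a weight slightly above $1/z$, it is a hard mixture.

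For $r\ge w^\varepsilon$, convexity gives $\mathrm{kl}(y(r)\Vert v)\le r\,\mathrm{kl}(\alpha\Vert v)$, while $\mathrm{kl}(r\Vert w)\ge r((1-\varepsilon)\ln(1/w)-1)$. For $r<w^\varepsilon$, we have $\mathrm{kl}(y(r)\Vert v)=O(\gamma)(r-w)^2$, while $\mathrm{kl}(r\Vert w)\ge(r-w)^2/(2w^\varepsilon)$.

Since $\mathrm{kl}(\alpha\Vert v)=\alpha(\ell(1,c')+o(1))$, the table is $(1+O(\varepsilon))\gamma\varphi/L$-weak for small $\gamma$. Let $\varepsilon\to0$. ∎

### B. Near-Duplicate Vectors

*Proof of (ii).* Put $\rho=2\gamma(1-c)/(1-2\gamma c)$. Letting $r\to w$ in the definition of weakness gives
$$z-wv\le\sqrt{\kappa\,w(1-w)v(1-v)}\le\sqrt\kappa\,\Big(\frac{w+v}2-wv\Big).$$
Summing over a hard mixture gives $\sqrt\kappa>\rho$. Thus $K_{\rm all}\le\rho^{-2}$ for all $\gamma$ and $c$.

Conversely, two uniform bits with correlation $\rho'$ form a $\rho'^2$-weak table [12]. Take $\rho'>\rho$ and give this table weight $2/\gamma-4c$. Give the table $X=Y=1$ weight $2c-1/(2\gamma)\ge0$. Scaling both weights down slightly produces a hard mixture, so $K_{\rm all}=\rho^{-2}$.

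Finally, Lemma 7 and $ab\le1/(4\gamma^2)$ give
$$\sqrt{K_{\rm sep}}\le\frac{1-4\gamma^2c}{2\gamma(1-c)}\le\frac{1+2\gamma}{\rho}.\qquad∎$$

*Proof of (iii).* Take $a=b=1/(2\gamma)$ and $y=(u+a-1)/a$. Convexity of $\psi$ and the inequality $(y-1)\ln y\ge2(y-1)^2/(y+1)$ give
$$G\ge(a-1)(u-1)\ln y\ge\frac{2(a-1)(u-1)^2}{(2a-1)(u+1)}.$$
In (3), choose
$$z=u\big(c+(a-c)\theta\big),\qquad\theta=\frac{(1-c)(u-1)}{(a-c)(u+1)}.$$
The ratios of the arguments in the three terms are $1+(a-c)\theta/c$, $1-\theta$ and $1+\theta$. They tend to 1 uniformly in $u$ as $c\to1$. A second-order expansion therefore gives
$$F\le(1+o(1))\,\frac{a(1-c)^2(u-1)^2}{2(a-1)(u+1)}.$$
By (ii), $K_{\rm all}=(a-c)^2/(1-c)^2$. Hence the lower limit of $K_{\rm sep}/K_{\rm all}$ is at least $4/(a(2a-1))=8\gamma^2/(1-\gamma)$. ∎

## VII. Conclusion

We determined the leading constant of the index size needed to shortlist $T$ candidates for threshold search under the promise of SOSIA, both with and without data-independent encoding. For nearly orthogonal vectors, short quantized minHash values are optimal to first order, and looking at the dataset saves a lower-order term. For near-duplicates, it saves a factor approaching 4.

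The two optimal constructions are not claimed to be fast, and the lower bounds do not cover searches that choose candidates after reading stored vectors. Efficient constructions, and the exact constants for $c$-AMIPS at fixed $\gamma$, remain open.
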